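# What Ad-hoc Overloading Can Define: Converses of Conservative Extension for HOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Definitions in higher-order logic (HOL) with ad-hoc overloading are conservative. We ask the converse: which constants that are uniquely determined by axioms can be introduced by definitions? For finitely many polymorphic axioms that introduce no new types, we give two answers. If each ground instance of a constant is provably determined, then finitely many overloaded definitions define it. If the axioms are model-theoretically conservative and determine the constant only in the lazy ground semantics, then definitions may not suffice, but they do together with one well-founded recursion equation. We also characterise what can be defined on the types built from Booleans, individuals and function spaces. On these types, the composable overloading for which Isabelle's cyclicity checker is designed has exactly the power of one fixed type class. It is strictly weaker than terminating overloading, and so is every recursively enumerable restriction of terminating overloading.

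## 1 Introduction

In Isabelle/HOL a constant may be defined differently at types that do not overlap, and each definition may refer to the same constant at other types. A finite theory can therefore give a constant a different meaning at each of infinitely many types.

Work on this mechanism has concentrated on its safety. Theories of overloaded definitions are consistent if their dependency relation terminates [1, 15], and several forms of proof-theoretic conservativity are known [10, 14, 21]. Gengelbach, Åman Pohjola and Weber [9] prove model-theoretic conservativity for models that interpret specified constants as their witnesses. Termination is undecidable [18], so Isabelle's cyclicity checker relies on a further restriction called *composability* [8, 13].

In first-order logic, safety has a converse. A definition gives each model exactly one expansion [19], and by Beth's theorem [3] any axioms with this property amount to a definition. The usual higher-order proof of Beth's theorem quantifies over the new constant. It does not apply to a polymorphic constant, which has infinitely many instances that the axioms may relate to each other.

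This paper asks whether the converse holds for HOL with overloading, and how much is lost by requiring termination or composability. To the best of our knowledge, the defining power of these mechanisms has not been characterised before.

Section 2 recalls the logic. Section 3 treats constants that are determined provably, and Section 4 those that are determined semantically. Section 5 compares terminating and composable overloading, and Section 6 discusses related work. The proofs are carried out in ZFC and have not been mechanised.

**Contributions.** All results concern contexts that contain the axioms of extensionality, choice and infinity.

- Every computable family of closed ground terms, indexed by their types, is defined by finitely many terminating overloaded definitions (Theorem 1). This yields a Beth theorem for the ground instances of polymorphic axioms that introduce no types (Theorem 3).
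- Suppose that such axioms are model-theoretically conservative and determine a constant semantically. Then terminating definitions and one well-founded recursion equation define it (Theorem 4). The equation cannot be omitted (Corollary 9).
- On the *pure* types, built from $\mathsf{bool}$, $\mathsf{ind}$ and $\to$, terminating overloading defines exactly the operations described by a computable family of formulas (Theorem 6). Composable overloading defines exactly those described by such a family whose quantifiers stay within a fixed number of power sets above the type concerned. One fixed type class suffices for all of them (Theorem 8).
- A type-indexed truth predicate separates composable from terminating overloading. No recursively enumerable class of definitional theories defines everything that terminating overloading defines (Corollary 9).

## 2 Background

We use the calculus and the semantics of [1, 9].

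### 2.1 Types, terms and contexts

Types are built from type variables and type constructors. Types and terms without type variables are *ground*. We write $c_\rho$ for the instance of a constant $c$ at type $\rho$. A *symbol* is a type or a constant instance, and the *subterms* of a symbol are those of the type concerned. Two symbols are *orthogonal* if they have no common instance.

A *context* is a finite list of declarations, axioms, type definitions and constant specifications.

- A type definition introduces a type $k(\bar\alpha)$ as the subset of a host type given by a closed, provably satisfiable predicate $P$. It also introduces constants $\mathsf{abs}$ and $\mathsf{rep}$, with the axioms $\mathsf{abs}(\mathsf{rep}\,a)=a$ and $P\,r\Leftrightarrow\mathsf{rep}(\mathsf{abs}\,r)=r$.
- A constant specification [2] has closed witnesses $t_i$ for constants $c_i$, and adds an axiom that is derivable from the equations $c_i=t_i$. The type variables of $t_i$ must occur in its type. An *equational definition* is the case where the axiom is $c=t$.

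We write $u\equiv t$ if $t$ is the predicate or witness of $u$. An *overloaded* definition defines an instance of a previously declared constant other than equality and Hilbert choice $\varepsilon$.

All our contexts extend $\mathsf{hol\_ctxt}$, which contains the logical connectives, the type $\mathsf{ind}$, and the axioms of extensionality, choice and infinity. An extension is *definitional* if it adds only declarations, type definitions and constant specifications. We abbreviate $\varepsilon x.\top$ by $\mathsf{arb}$. Numerals are coded as types by $\bar 0=\mathsf{bool}$ and $\overline{n+1}=\mathsf{bool}\to\bar n$.

### 2.2 Dependencies

Let $t^\circ$ be the set of constant instances in $t$ other than equality. Let $t^\bullet$ be the set of outermost types in $t$ that are neither $\mathsf{bool}$ nor function types. A context determines finitely many pairs $p\rightsquigarrow q$:

1. $u\rightsquigarrow v$, if $u\equiv t$ and $v\in t^\bullet\cup t^\circ$;
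2. $c_\sigma\rightsquigarrow v$, if $\sigma$ is the declared type of $c$ and $v\in\sigma^\bullet$;
3. $k(\alpha_1,\dots,\alpha_n)\rightsquigarrow\alpha_i$, for each type constructor $k$, including $\to$.

We call the left-hand sides *heads*. In each pair, the type variables of $q$ occur in $p$. The closure of $\rightsquigarrow$ under type substitution is written $\rightsquigarrow^\downarrow$.

In a valid context, distinct definitions are orthogonal and $\rightsquigarrow^\downarrow$ terminates [1]. The *cone* of a symbol consists of the symbols reachable from it in zero or more $\rightsquigarrow^\downarrow$ steps. Each symbol has finitely many successors, so by König's lemma cones are finite and computable.

A context is *composable* [13] if the following holds. Whenever $u$ is reachable from a head in one or more steps and $p$ is any head, then $u$ is an instance of $p$, or $p$ is an instance of $u$, or the two are orthogonal.

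### 2.3 Semantics

An interpretation in the *lazy ground semantics* assigns a non-empty set $[\![\rho]\!]$ to each ground type $\rho$, and an element of $[\![\rho]\!]$ to each ground constant instance $c_\rho$. Booleans, equality and function spaces are standard. A closed formula holds if all its ground instances are true. A *model* is an interpretation in which all axioms hold. The inference system is sound for this semantics [1].

### 2.4 Families and axiomatisations

A *family of type $\sigma$ over a context $B$* assigns to each ground instance $\rho$ of $\sigma$ a closed ground $B$-term $t_\rho:\rho$. It is *computable* if the map $\rho\mapsto t_\rho$ is.

An *axiomatisation over $B$* declares finitely many fresh constants and adds finitely many closed, possibly polymorphic axioms. It introduces no types, so it has the same ground types as $B$. An *expansion* of a model of $B$ keeps that model unchanged and interprets the ground instances of the new constants.

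## 3 Provably determined constants

### 3.1 Defining computable families

Our first result lets overloading run an algorithm on a type and then evaluate the term that the algorithm returns.

**Theorem 1.** *Let $t$ be a computable family of type $\sigma$ over $B$, and let $d$ be a fresh name. There is an extension $D$ of $B$, by declarations and equational definitions of fresh constants including $d:\sigma$, such that $D\vdash d_\rho=t_\rho$ for every ground instance $\rho$ of $\sigma$. Every model of $B$ expands to a model of $D$.*

The dependency relation must terminate at all types, including those that encode no reachable state of the algorithm. We ensure this with a clock.

*Proof.* Put $\langle\rho_1,\dots,\rho_m\rangle=\rho_1\to\dots\to\rho_m\to\mathsf{bool}$. Every auxiliary constant $q$ is declared with type $\alpha\to\beta$. We write $q\langle\bar\rho;\rho\rangle$ for the term $q_{\langle\bar\rho\rangle\to\rho}\,\mathsf{arb}$, which has type $\rho$. A *rule* $q\langle\bar\pi;\pi\rangle:=u$ stands for the overloaded definition $q_{\langle\bar\pi\rangle\to\pi}\equiv\lambda x.\,u$. Every instance of a rule is a provable equation.

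*The evaluator.* Let $a_1:\sigma_1,\dots,a_r:\sigma_r$ be the polymorphic combinators $S$ and $K$, followed by the constants of $B$ at their declared types. By bracket abstraction, we can compute from each closed ground term a provably equal term that is built by application from ground instances of the $a_j$. We code such terms as types:

- an instance of $a_j$ has the code $\mathsf{bool}\to\bar j$;
- an application $u\,v$ with $v:\tau$ has the code $(\tau\to\ulcorner u\urcorner)\to\ulcorner v\urcorner$.

Add the rules

$$
\begin{aligned}
\mathsf{ev}\langle\mathsf{bool}\to\bar j;\ \sigma_j\rangle&:=a_j\qquad(1\le j\le r),\\
\mathsf{ev}\langle(\gamma\to\mu)\to\nu;\ \beta\rangle&:=\mathsf{ev}\langle\mu;\ \gamma\to\beta\rangle\ (\mathsf{ev}\langle\nu;\ \gamma\rangle).
\end{aligned}
$$

An instance of $a_j$ is determined by its type. Induction on $u:\rho$ therefore shows that $\mathsf{ev}\langle\ulcorner u\urcorner;\rho\rangle=u$ is provable.

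*The machine.* Consider deterministic machines with $m$ registers that hold ground types of $B$. An instruction copies a register, applies a type constructor to registers, or branches on the outermost constructor of a register and loads its arguments. These machines compute all computable functions on ground types: $\mathsf{bool}$ and $\to$ provide counters and stacks, with which they can print a type, simulate a Turing machine and parse its output (cf. [12]).

Choose a machine that halts on every ground type $\rho$, and that returns the code of a combinatory form of $t_\rho$ if $\rho$ is an instance of $\sigma$. Input and output are in the first register, and the other registers initially hold $\mathsf{bool}$. Let $s_0$ be the initial state and $h$ the halting state. Each instruction at a state $s\ne h$ is a finite set of transitions $(s,\bar\pi)\mapsto(s',\bar\pi')$ with pairwise orthogonal patterns $\bar\pi$.

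Declare a constant $q_s$ for each state. Besides the registers, it carries a saved input $\xi$, a bound $\eta$ and a clock $\zeta$. For each transition and each state $s\neq h$, respectively, add the rules

$$
\begin{aligned}
q_s\langle\xi,\eta,\gamma\to\zeta,\bar\pi;\beta\rangle&:=q_{s'}\langle\xi,\eta,\zeta,\bar\pi';\beta\rangle,\\
q_s\langle\xi,\eta,\mathsf{bool},\bar\alpha;\beta\rangle&:=q_{s_0}\langle\xi,\mathsf{bool}\to\eta,\mathsf{bool}\to\eta,\xi,\mathsf{bool},\dots,\mathsf{bool};\beta\rangle.
\end{aligned}
$$

We call the second rule a *restart*. Finally add

$$
\begin{aligned}
q_h\langle\xi,\eta,\zeta,\bar\alpha;\beta\rangle&:=\mathsf{ev}\langle\alpha_1;\beta\rangle,\\
d_\sigma&\equiv q_{s_0}\langle\sigma,\mathsf{bool},\mathsf{bool},\sigma,\mathsf{bool},\dots,\mathsf{bool};\sigma\rangle.
\end{aligned}
$$

The definitions are pairwise orthogonal. Unfolding $d_\rho$ runs the machine on $\rho$ with bounds $\bar0,\bar1,\bar2,\dots$ until it halts, and then evaluates the output. Hence $D\vdash d_\rho=t_\rho$.

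*Termination.* Suppose that there is an infinite $\rightsquigarrow^\downarrow$ chain. Replace by $\mathsf{bool}$ all type variables in it, and all subterms whose outermost constructor is not in the signature. The result is an infinite chain of ground symbols.

Symbols of $B$ depend only on symbols of $B$, and $B$ terminates. So the chain consists of instances of new constants. An instance of $\mathsf{ev}$ leads only to instances of $\mathsf{ev}$ with a smaller code, and $d$ occurs on no right-hand side. So from some point on the chain consists of constants $q_s$ with $s\neq h$.

Every step other than a restart shrinks the clock, so there are infinitely many restarts. The saved input $\xi$ never changes, and each restart adds an arrow to the right spine of the bound. After a restart, the chain follows the run of the machine on $\xi$ for as many steps as that spine has arrows. Since this run is finite, the chain reaches $h$, a contradiction. Thus $D$ and all its prefixes are valid contexts.

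To expand a model of $B$, interpret the ground instances of the new constants by recursion along $\rightsquigarrow^\downarrow$. Instances that match no definition receive arbitrary values. ∎

One polymorphic axiom can now stand for any computable list of ground axioms.

**Corollary 2.** *Let $a_0,a_1,\dots$ be a computable sequence of closed ground formulas of $B$. There is an axiomatisation over $B$ to which a model of $B$ expands if and only if it satisfies every $a_n$.*

*Proof.* Apply Theorem 1 to the family of type $\alpha\to\mathsf{bool}$ that is $\lambda x.\,a_n$ at $\bar n\to\mathsf{bool}$ and $\lambda x.\top$ elsewhere. Regard the definitions as axioms, and add $\forall x{:}\alpha.\ d\,x$. ∎

### 3.2 A Beth theorem

Let $E$ be an axiomatisation over $B$, and let $E'$ be a copy of it in which all new constants are primed. A new constant $c$ is *provably determined* if $E\cup E'\vdash c_\rho=c'_\rho$ for each ground instance $c_\rho$. The derivation may depend on $\rho$.

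**Theorem 3.** *Let $E$ be an axiomatisation over $B$.*

1. *A constant $c$ of $E$ is provably determined if and only if there is a computable family $t$ over $B$ with $E\vdash c_\rho=t_\rho$ for all its ground instances. Such a family can be defined by overloading.*
2. *Suppose that all constants of $E$ are provably determined, and that $E$ proves no new closed ground formula in the language of $B$. Then a definitional extension of $B$ without new types introduces these constants and proves every ground instance of every axiom of $E$.*

*Proof.* (1) If the family exists, then $c_\rho=t_\rho=c'_\rho$ is provable. Conversely, take a derivation of $c_\rho=c'_\rho$. Push all type instantiations up to the axioms and replace the remaining type variables by $\mathsf{bool}$, renaming term variables that would otherwise be identified. The resulting derivation uses finitely many ground instances of axioms of $E$ and $E'$. Let $A(c_\rho,\bar c)$ be their conjunction with the primes removed, where $\bar c$ lists the other instances of new constants in it.

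No type instantiation remains, so we may replace distinct instances of new constants by distinct fresh variables throughout the derivation. This gives

$$B\vdash A(x,\bar y)\wedge A(x',\bar y')\Rightarrow x=x'.$$

A conjunction $A$ of ground axiom instances with this property can be found by enumerating derivations. Put $t_\rho=\varepsilon x.\,\exists\bar y.\,A(x,\bar y)$. Since $E\vdash A(c_\rho,\bar c)$, we obtain $E\vdash c_\rho=t_\rho$. Theorem 1 defines the family.

(2) Apply (1) and Theorem 1 to each constant, and call the resulting context $D$. Let $a$ be a ground instance of an axiom, and let $a'$ result from replacing each new $c_\rho$ in it by its term $t_\rho$. Then $E\vdash a'$, so $B\vdash a'$ by assumption, and hence $D\vdash a$. ∎

In (2), the polymorphic axioms hold in every model of $D$. We do not claim that they are derivable in their polymorphic form.

## 4 Semantically determined constants

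We now replace provability by the ground semantics. An axiomatisation $E$ over $B$ *determines* a set $V$ of its constants if

- every model of $B$ expands to a model of $E$, and
- any two such expansions of the same model agree on all ground instances of the constants in $V$.

The other constants of $E$ are auxiliary and need not have unique values. Definitions do not suffice for all determined constants, as Corollary 9 will show. In this section we identify what is missing.

### 4.1 Recursive extensions

Let $B^W$ be $B$ with one more declared constant $W:\alpha$. Each ground type has a unique form $\rho=\rho_1\to\dots\to\rho_m\to\rho_0$ where $\rho_0$ is not a function type. In a model of $B$, a *call* is such a type together with arguments $x_i\in[\![\rho_i]\!]$ for $1\le i\le m$. To interpret $W$ is to assign to each call a value in $[\![\rho_0]\!]$.

A computable family $w$ of type $\alpha$ over $B^W$ is *well-founded* if each model of $B$ has a well-founded relation on calls such that the value of $w_\rho$ at a call depends only on the values of $W$ at smaller calls. By well-founded recursion, each model of $B$ then has exactly one interpretation of $W$ with $W_\rho=w_\rho$ for all $\rho$.

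A *recursive extension* of $B$ is built in two steps.

1. Use Theorem 1 to define finitely many computable families over $B^W$. The constants that denote them are called *principal*. One of them, $d$, must denote a well-founded family.
2. Add the single axiom $W_\alpha=d_\alpha$.

This axiom has the form of an overloaded definition and is orthogonal to all others. It may fail the termination check, because its recursion is well-founded on values and need not be so on types.

### 4.2 Completeness of one recursion equation

**Theorem 4.** *Every recursive extension of $B$, regarded as an axiomatisation, determines its principal constants. Conversely, suppose that an axiomatisation $E$ over $B$ determines $V$. Then some recursive extension of $B$ has the members of $V$ among its principal constants, and gives them the same values as $E$ over every model of $B$.*

*Proof.* For the first claim, expand a model of $B$ by the unique solution for $W$ and then use Theorem 1. In any expansion, $W$ is that solution and the principal constants equal terms of $B^W$.

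For the converse, we view expansions as branches of a tree and compare subtrees by a game.

*The tree.* After adding an unused constant of type $\alpha$ and the axiom $\top$, we can effectively list

- the ground instances $c_0:\sigma_0,\ c_1:\sigma_1,\dots$ of the new constants, without repetition, and
- the ground instances $a_0,a_1,\dots$ of the new axioms.

Call an index $i$ *visible* if $c_i$ is an instance of a member of $V$. Let $\mathsf{Ok}_n(x_0,\dots,x_{n-1})$ be the conjunction of those $a_j$ with $j<n$ whose new constant instances are among $c_0,\dots,c_{n-1}$, with each $c_i$ replaced by $x_i$. Let $\mathsf{Diff}_n(\bar x,\bar y)$ be the disjunction of $x_i\neq y_i$ over the visible $i<n$.

In a model of $B$, the tuples that satisfy $\mathsf{Ok}_n$ for their length $n$ are the *nodes* of a tree. Its infinite branches are exactly the expansions that satisfy $E$. Call a node *live* if it lies on an infinite branch. A *contest* is a pair of nodes of equal length $n$ that satisfies $\mathsf{Diff}_n$.

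If both nodes of a contest are extended by one step within the tree, the result is again a contest. This process cannot go on forever, since it would produce two expansions that differ at a visible index. So extension of contests is well-founded.

*The equation.* The types

$$N_n=\langle\sigma_0,\dots,\sigma_{n-1},\sigma_0,\dots,\sigma_{n-1}\rangle$$

are pairwise distinct, and it is decidable whether a type is one of them. Put $w_\rho=\mathsf{arb}$ at all other types, and

$$
\begin{aligned}
w_{N_n}=\lambda\bar x\,\bar y.\ &\mathsf{Ok}_n(\bar x)\wedge\mathsf{Ok}_n(\bar y)\wedge\mathsf{Diff}_n(\bar x,\bar y)\ \wedge\\
&\exists x.\ \big(\mathsf{Ok}_{n+1}(\bar x,x)\wedge\forall y.\ (\mathsf{Ok}_{n+1}(\bar y,y)\Rightarrow W_{N_{n+1}}\,\bar x\,x\,\bar y\,y)\big).
\end{aligned}
$$

At a contest, the value depends only on the values of $W$ at its one-step extensions. At any other call it does not depend on $W$. So $w$ is well-founded.

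Its solution $W$ has two properties for every contest $(\bar x,\bar y)$:

- (a) if $\bar x$ is live, then $W\,\bar x\,\bar y$ is true;
- (b) if $\bar y$ is live, then $W\,\bar x\,\bar y$ is false.

Both follow by induction on extension of contests. For (a), choose $x$ such that $(\bar x,x)$ is live and apply the induction hypothesis to each admissible $y$. For (b), answer any admissible $x$ by a $y$ such that $(\bar y,y)$ is live.

*Reading off the constants.* For visible $i$, let $\bar x$ and $\bar y$ have length $i+1$, and put

$$t_i=\varepsilon z.\ \exists\bar x.\ \mathsf{Ok}_{i+1}(\bar x)\wedge x_i=z\wedge\forall\bar y.\ \big(\mathsf{Ok}_{i+1}(\bar y)\wedge y_i\neq z\Rightarrow W_{N_{i+1}}\,\bar x\,\bar y\big).$$

There is an infinite branch. Let $\bar b$ be its node of length $i+1$, so that $b_i$ is the value that $E$ determines for $c_i$.

By (a), the value $z=b_i$ satisfies the body of $t_i$, with $\bar x=\bar b$. If $z\neq b_i$, then any node $\bar x$ with $x_i=z$ forms a contest with $\bar b$, and $W\,\bar x\,\bar b$ is false by (b). Thus $t_i$ denotes $b_i$.

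For each member of $V$, the terms $t_i$ of its instances form a computable family over $B^W$. Together with $w$, these families give the required recursive extension. ∎

## 5 Operations on pure types

The previous results are relative to an arbitrary base context. We now take $\mathsf{hol\_ctxt}$ as the base and ask what its definitional extensions can define. These extensions may use declarations, type definitions and constant specifications freely.

### 5.1 Operations and descriptions

The *pure* types are the ground types built from $\mathsf{bool}$, $\mathsf{ind}$ and $\to$. Their interpretation $[\![\rho]\!]_I$ depends only on the infinite set $I$ that interprets $\mathsf{ind}$.

Let $\sigma$ be built in the same way, with type variables allowed. An *operation of type $\sigma$* assigns an element $f(I,\rho)\in[\![\rho]\!]_I$ to each infinite set $I$ and each pure instance $\rho$ of $\sigma$. A context *defines* $f$ by a constant $c$ if $c_\sigma$ is an instance of $c$ and, in every model with $[\![\mathsf{ind}]\!]=I$, each such $c_\rho$ has the value $f(I,\rho)$.

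A *pure formula* is a many-sorted first-order formula whose sorts are pure types. Its atoms are $x=y$, $z=x\,y$, and variables of sort $\mathsf{bool}$. A *description* of $f$ is a computable map $\rho\mapsto\varphi_\rho(x)$ to pure formulas such that, for every infinite $I$, the element $f(I,\rho)$ is the only solution of $\varphi_\rho$.

The *level* of a pure type is given by $\ell(\mathsf{bool})=0$, $\ell(\mathsf{ind})=1$ and

$$
\ell(\rho\to\rho')=\begin{cases}\ell(\rho')&\text{if }\ell(\rho)=0,\\ \max(\ell(\rho)+1,\ell(\rho'))&\text{otherwise.}\end{cases}
$$

Types of level $0$ are finite. A type of level $n+1$ has the cardinality of the $n$-fold power set of $I$. The level of a subterm is at most that of the type. If $v$ is built from $\mathsf{bool}$, $\mathsf{ind}$, type variables and $j$ arrows, and $\Theta$ maps its variables to pure types of level at most $n$, then

$$\ell(\Theta v)\le\max(1,n)+j.\tag{$*$}$$

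The level of a pure formula is the greatest level of its sorts. A description is *bounded* if there is a $k$ with $\ell(\varphi_\rho)\le\ell(\rho)+k$ for all $\rho$.

### 5.2 Terminating overloading

Let $D$ be a definitional extension of $\mathsf{hol\_ctxt}$. We assign to each type $\tau$ of $D$ a *carrier* $|\tau|$, by recursion on the order of the type definitions. The map fixes type variables, $\mathsf{bool}$ and $\mathsf{ind}$, and commutes with $\to$. It sends all other declared types to $\mathsf{bool}$. If $k(\bar\alpha)$ is defined with host type $\sigma$, then $|k(\bar\tau)|$ is $|\sigma|$ with each $|\tau_i|$ substituted for $\alpha_i$. Carriers of ground types are pure.

**Lemma 5.** *From $D$ and a constant instance $c_\rho$ with $\rho$ pure, one can compute a pure formula $\varphi(x)$ with the following properties.*

1. *Over each infinite set $I$, the formula has a solution. Every solution is the value of $c_\rho$ in some model of $D$ with $[\![\mathsf{ind}]\!]=I$.*
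2. *The level of $\varphi$ exceeds the greatest $\ell(|\tau|)$, where $\tau$ ranges over the subterms of symbols in the cone of $c_\rho$, by at most a constant that depends only on $D$.*

*Proof.* We represent each ground type by the fixed points of a retraction on its carrier.

*Translation.* We define terms of $\mathsf{hol\_ctxt}$: a term $r_\tau:|\tau|\to|\tau|$ for each ground type $\tau$, and a term $u^*:|\tau|$ for each ground term $u:\tau$.

- For $\mathsf{bool}$ and for declared types, including $\mathsf{ind}$, the term $r_\tau$ is the identity.
- $r_{\tau\to\tau'}=\lambda f\,x.\ r_{\tau'}(f(r_\tau\,x))$.
- Let $\tau$ be an instance of a defined type, with instantiated host type $\sigma$ and predicate $P$. Put $Q=\lambda y.\,P^*(r_\sigma\,y)$ and $r_\tau=\lambda x.\ r_\sigma(\mathsf{if}\ Q\,x\ \mathsf{then}\ x\ \mathsf{else}\ \varepsilon Q)$. The corresponding instances of $\mathsf{abs}$ and $\mathsf{rep}$ both translate to $r_\tau$.
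- Each variable $x:\tau$ receives its own variable $x':|\tau|$. Put $x^*=r_\tau\,x'$, $(\lambda x.\,u)^*=\lambda x'.\,u^*$ and $(u\,v)^*=u^*\,v^*$.
- Equality on $\tau$ translates to $\lambda x\,y.\ r_\tau\,x=r_\tau\,y$. Choice on $\tau$ translates to $\lambda p.\ r_\tau(\varepsilon x.\,p(r_\tau\,x))$.
- A constant instance $\Theta u$ with $u\equiv t$ translates to $(\Theta t)^*$. By orthogonality there is at most one such definition.
- Any other constant instance of type $\tau$ translates to $r_\tau\,\mathsf{arb}$.

This is a recursion along $\rightsquigarrow^\downarrow$. The clause for a defined symbol $\Theta u$ with $u\equiv t$ refers to the constants in $\Theta(t^\circ)$, and to types built by $\mathsf{bool}$ and $\to$ from $\Theta(t^\bullet)$. These are covered by dependency rule 1. The other constants are covered by rule 2, and function types by rule 3. So the translation of $c_\rho$ terminates and visits only its cone.

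*Interpretation.* Fix $I$ and a choice function on each $[\![\pi]\!]_I$, for $\pi$ pure. This is a model of $\mathsf{hol\_ctxt}$, in which we evaluate the translation. Let $F_\tau$ be the set of fixed points of $r_\tau$. By induction along the recursion:

- each $r_\tau$ is idempotent, so $F_\tau$ is non-empty;
- for $u:\tau$, the value of $u^*$ lies in $F_\tau$;
- restriction is a bijection from $F_{\tau\to\tau'}$ onto the set of all functions $F_\tau\to F_{\tau'}$.

For a defined type, idempotence follows from $Q(r_\sigma\,y)=Q\,y$. In this case we also have $r_\tau\circ r_\sigma=r_\sigma\circ r_\tau=r_\tau$, so the translations of $\mathsf{abs}$ and $\mathsf{rep}$ lie in the required sets. Moreover, if $P^*$ holds of some element of $F_\sigma$, then $F_\tau$ is exactly the set of these elements.

Using the bijections as identifications, interpret $\tau$ by $F_\tau$ and each ground constant instance by its translation. By induction on terms, every ground term $u$ then has the value of $u^*$. At pure types, $r_\tau$ and the identifications are identities.

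*The axioms.* We verify the axioms of $D$ in the order of the context. If all earlier axioms hold, then by soundness so does every sequent derived from them.

For a type definition, the predicate is therefore satisfiable at each ground instance. So $F_\tau$ is the intended subset, $\mathsf{rep}$ is its inclusion and $\mathsf{abs}$ is a retraction onto it. For a constant specification, the constants equal their witnesses by construction, so the derived axiom holds. Extensionality, choice and infinity hold because function spaces are full, $\varepsilon$ denotes a choice function and $I$ is infinite. We have thus obtained a model of $D$.

*The formula.* In $(c_\rho)^*$, write out the logical constants in terms of equality, $\lambda$ and $\varepsilon$. Replace the finitely many instances of $\varepsilon$ by variables $\bar e$, and call the result $u(\bar e)$. Let $\varphi(x)$ state that $x=u(\bar e)$ for some choice functions $\bar e$.

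This becomes a pure formula by naming all subterms. For example, $y=\lambda z.\,b$ becomes $\forall z\,\exists y'.\ y'=y\,z\wedge y'=b$, and the equality constant is specified by its graph. Only the types of subterms and their components occur as sorts. Choice functions $\bar e$ exist, and any such tuple extends to all pure types. This proves (1).

For (2), note that $D$ gives rise to finitely many clauses. When a clause is used for a symbol, its type variables are replaced by carriers of subterms of that symbol. The bound follows from $(*)$. ∎

**Theorem 6.** *An operation is defined by a definitional extension of $\mathsf{hol\_ctxt}$ if and only if it has a description.*

*Proof.* If $D$ defines the operation, then the formulas of Lemma 5 describe it. Conversely, apply Theorem 1 to the family $\varepsilon x.\,\varphi_\rho(x)$. ∎

The models built in Lemma 5 interpret specified constants as their witnesses. Theorems 6 and 8 therefore remain true if "defines" refers only to such models, as in [9].

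### 5.3 Composable overloading

The machine of Theorem 1 builds ever larger types. A composable context cannot do so.

**Lemma 7.** *For each composable context there is a finite set $R$ of symbols with the following property. Every symbol in the cone of a ground symbol $u_0$, other than $u_0$, has the form $\Theta u$, where $u\in R$ and $\Theta$ maps the type variables of $u$ to subterms of $u_0$.*

*Proof.* Let $R$ consist of the symbols reachable from a head in one or more steps. It is finite, because there are finitely many heads and their cones are finite. The successors of $u_0$ have the stated form. We show that the form is preserved by each step.

Suppose that $\Theta u$ has this form, that $\Theta u=\Theta'p$, and that $p\rightsquigarrow q$. We must consider $\Theta'q$. Since $u$ and $p$ are not orthogonal, composability leaves two cases.

If $u=\Lambda p$, then $\Theta'$ and $\Theta\Lambda$ agree on the variables of $p$. Thus $\Theta'q=\Theta(\Lambda q)$. Here $\Lambda q\in R$, and its variables occur in $u$.

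If $p=\Lambda u$, then $\Theta$ and $\Theta'\Lambda$ agree on the variables of $u$. Each variable $\beta$ of $p$ occurs in $\Lambda\alpha$ for some variable $\alpha$ of $u$. So $\Theta'\beta$ is a subterm of $\Theta\alpha$, and hence of $u_0$. As $q\in R$, the symbol $\Theta'q$ has the stated form. ∎

It follows that composable overloading only reaches types of bounded level. We next construct one type class that reaches everything within this bound.

**Frames.** Extend $\mathsf{hol\_ctxt}$ by the usual non-overloaded definitions of the type $\mathsf{num}$ and of arithmetic. In every model, $\mathsf{num}$ is a copy of the natural numbers, and every computable function on it is denoted by a closed term. We identify pure types and pure formulas with their numerical codes.

A *frame* $F$ on a type $\gamma$ consists of

- a set $S$ of pure types that contains $\mathsf{bool}$ and $\mathsf{ind}$ and is closed under subterms;
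- a subset $X_\rho$ of $\gamma$ for each $\rho\in S$;
- bijections $b:\mathsf{bool}\to X_{\mathsf{bool}}$ and $i:\mathsf{ind}\to X_{\mathsf{ind}}$;
- for each $(\rho\to\rho')\in S$, a map $\mathsf{ap}_{\rho\to\rho'}:\gamma\to\gamma\to\gamma$ that induces a bijection from $X_{\rho\to\rho'}$ onto the set of all functions $X_\rho\to X_{\rho'}$.

These data form five HOL objects, with $S$, $X$ and $\mathsf{ap}$ indexed by $\mathsf{num}$. We write $F$ for a list of five such variables. Being a frame is expressed by a single formula $\mathsf{frame}\,F$ that is polymorphic in $\gamma$. The following facts hold in every model.

**(F1)** A frame has unique bijections $e^F_\rho:[\![\rho]\!]\to X_\rho$, for $\rho\in S$, that start from $b$ and $i$ and turn application into $\mathsf{ap}$. This follows by induction on $\rho$.

**(F2)** If each $[\![\rho]\!]$ with $\rho\in S$ injects into $[\![\gamma]\!]$, then there is a frame on $\gamma$ with the set $S$. It is obtained by transporting application along the injections.

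**(F3)** For frames $F$ and $G$, possibly on different types, the *transfer* maps $\mathsf{tr}^{F,G}_\rho=e^G_\rho\circ(e^F_\rho)^{-1}$ are denoted by one polymorphic term. Indeed, they form the unique family of bijections $X^F_\rho\to X^G_\rho$, indexed by $S^F\cap S^G$, that commutes with $b$, $i$ and $\mathsf{ap}$.

**(F4)** A frame is a many-sorted first-order structure. Its satisfaction relation $\mathsf{Sat}$ is therefore definable in HOL, by recursion on formula codes with valuations of type $\mathsf{num}\to\gamma$. If the sorts of a pure formula $\varphi(x)$ lie in $S^G$, then by (F1), $\mathsf{Sat}(G,\varphi,e^G_\rho(x))$ holds exactly when $\varphi(x)$ does.

**The universal class.** Let $C\alpha$ abbreviate $\alpha\to\mathsf{ind}\to\mathsf{bool}$. Declare a predicate $U$ whose type has the single type variable $\alpha$. Its arguments are a number $n$, the five components of a frame $F$ on $C\alpha$, and a map $e:\alpha\to C\alpha$. Write $U[\tau]$ for the instance with $\alpha=\tau$, and define

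$$
\begin{aligned}
U[\mathsf{bool}]\,n\,F\,e\ \equiv\ &\mathsf{frame}\,F\wedge n=\mathsf{bool}\wedge e=b^F,\\
U[\mathsf{ind}]\,n\,F\,e\ \equiv\ &\mathsf{frame}\,F\wedge n=\mathsf{ind}\wedge e=i^F,\\
U[\alpha\to\beta]\,n\,F\,e\ \equiv\ &\mathsf{frame}\,F\wedge n\in S^F\wedge\exists n_1F_1e_1\,n_2F_2e_2.\\
&U[\alpha]\,n_1F_1e_1\wedge U[\beta]\,n_2F_2e_2\wedge n=(n_1\to n_2)\ \wedge\\
&\forall g.\ e\,g\in X^F_n\wedge\forall x.\ \mathsf{ap}^F_n\,(e\,g)\,\big(\mathsf{tr}^{F_1,F}_{n_1}(e_1\,x)\big)=\mathsf{tr}^{F_2,F}_{n_2}\big(e_2(g\,x)\big).
\end{aligned}
$$

The equations for $n$ are equations between codes. The three definitions are orthogonal, and they terminate because they recurse on subterms. Call the resulting context $\mathcal U$. It amounts to a type class with one operation and one instance for each pure type constructor.

**Theorem 8.** *For an operation $f$, the following are equivalent.*

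1. *Some composable definitional extension of $\mathsf{hol\_ctxt}$ defines $f$.*
2. *The operation $f$ has a bounded description.*
3. *An extension of $\mathcal U$ by one non-overloaded equational definition defines $f$.*

*Proof.* (1 ⇒ 2) Use the description from Lemma 5, and apply Lemma 7 to $u_0=c_\rho$. A subterm of a symbol in the cone is either a subterm of $\rho$, or is $\Theta v$, where $v$ is a subterm of a member of $R$ and $\Theta$ maps variables to subterms of $\rho$.

In the first case the subterm is its own carrier and has level at most $\ell(\rho)$. In the second case its carrier is $\Theta|v|$, because $\Theta$ takes pure values. There are finitely many $v$, so $(*)$ and Lemma 5(2) give the bound.

(2 ⇒ 3) We first claim that, for pure $\rho$, the formula $U[\rho]\,n\,F\,e$ holds if and only if $n$ is the code of $\rho$, $F$ is a frame on $C\rho$ with $\rho\in S^F$, and $e=e^F_\rho$. Such frames exist by (F2), as $\ell(C\rho)\ge\max(1,\ell(\rho))$.

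The claim is immediate for $\mathsf{bool}$ and $\mathsf{ind}$. For $\rho=\rho_1\to\rho_2$, the induction hypothesis shows that the witnesses $n_j,F_j,e_j$ exist and that $n$ must be the code of $\rho$. For any such witnesses, the two transfer terms denote $e^F_{\rho_1}(x)$ and $e^F_{\rho_2}(g\,x)$. The last line of the definition thus says that $e\,g$ is the element of $X^F_\rho$ that represents $g$, which is $e^F_\rho(g)$. This proves the claim.

Now let $f$ have type $\sigma$, and let its description satisfy $\ell(\varphi_\rho)\le\ell(\rho)+k$. Take a closed term $\mathsf{fm}$ that maps the code of each pure instance $\rho$ to that of $\varphi_\rho$. Put $C_0\alpha=C\alpha$ and $C_{j+1}\alpha=C_j\alpha\to\mathsf{bool}$. With $G$ ranging over frame data on $C_k\sigma$, define

$$
\begin{aligned}
c\ \equiv\ \varepsilon x{:}\sigma.\ \exists n\,F\,e\,G.\ &U[\sigma]\,n\,F\,e\wedge\mathsf{frame}\,G\wedge\{n\}\cup\mathsf{sorts}(\mathsf{fm}\,n)\subseteq S^G\ \wedge\\
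&\mathsf{Sat}\big(G,\ \mathsf{fm}\,n,\ \mathsf{tr}^{F,G}_n(e\,x)\big).
\end{aligned}
$$

At a pure instance $\rho$ we have $\ell(C_k\rho)\ge\max(1,\ell(\rho)+k)$, so a suitable $G$ exists by (F2). By the claim and (F3), the last argument of $\mathsf{Sat}$ is $e^G_\rho(x)$. By (F4), the body is equivalent to $\varphi_\rho(x)$. Hence $c$ defines $f$.

(3 ⇒ 1) In such a context, every head apart from the three defined instances of $U$ is a constant at its declared type, or a type constructor applied to distinct variables. A symbol with the same name is an instance of that head, and a symbol with another name is orthogonal to it. A bare type variable is more general than every type head.

It remains to compare a symbol $U[\tau]$ with the three defined instances. If $\tau$ is a variable, it is more general than each of them. Otherwise it is an instance of the one for its outermost constructor, if there is one, and is orthogonal to the rest. So the context is composable. ∎

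Composability therefore imposes no bound on the running time of a description. On pure types it bounds exactly the level.

### 5.4 Separations

Fix an effective enumeration $\psi_0,\psi_1,\dots$ of the closed pure formulas. Let $\nu=(\mathsf{ind}\to\mathsf{ind})\to\mathsf{ind}\to\mathsf{ind}$, and let $\lfloor n\rfloor:\nu$ be the $n$-th Church numeral. Over an infinite set these numerals are pairwise distinct. The set of them and its arithmetic are definable by pure formulas. We consider two truth operations.

- $\mathsf{Tr}$ has type $\alpha\to\mathsf{bool}$. At $\bar n\to\mathsf{bool}$ it is the constant function whose value is the truth value of $\psi_n$ over $I$. At all other instances it is constantly false.
- $\mathsf{Tr}^\nu$ has the ground type $\nu\to\mathsf{bool}$. It is the set of those $\lfloor n\rfloor$ for which $\psi_n$ is true over $I$.

**Corollary 9.** *Over $\mathsf{hol\_ctxt}$, the following hold.*

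1. *A recursive extension defines $\mathsf{Tr}^\nu$, but no definitional extension does.*
2. *A definitional extension defines $\mathsf{Tr}$, but no composable one does.*
3. *For every recursively enumerable class of definitional extensions, some operation is defined by a definitional extension but by no member of the class.*

*Proof.* (1) Declare $T:\nu\to\mathsf{bool}$. Require $T\lfloor n\rfloor=\psi_n$ for every $n$, and require that $T$ holds only of Church numerals. Corollary 2 turns these requirements into an axiomatisation that determines $T$, and Theorem 4 gives a recursive extension.

Since $\nu\to\mathsf{bool}$ is ground, a description of $\mathsf{Tr}^\nu$ is a single pure formula. It would define the set of true pure sentences over $I=\mathbb N$, contrary to Tarski's undefinability theorem [20]. So by Theorem 6 no definitional extension defines $\mathsf{Tr}^\nu$.

(2) The formulas $\forall y.\,(x\,y\Leftrightarrow\psi_n)$, and $\forall y.\,\neg x\,y$ at the remaining types, give a description of $\mathsf{Tr}$. So Theorem 6 applies.

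Suppose that a composable extension defined $\mathsf{Tr}$. By Theorem 8 it would have a bounded description $\varphi$, say with bound $k$. The types $\bar n\to\mathsf{bool}$ have level $0$. Hence

$$\chi_n=\exists x.\ \big(\varphi_{\bar n\to\mathsf{bool}}(x)\wedge\exists y.\ x\,y\big)$$

is a computable sequence of pure sentences of level at most $k$, and $\chi_n$ is equivalent to $\psi_n$. By (F2), the fixed type $C_k\mathsf{bool}$ carries a frame for the sorts of each $\chi_n$. By (F4), one definition could then collect the $\lfloor n\rfloor$ for which $\chi_n$ holds in such a frame. It would define $\mathsf{Tr}^\nu$, contrary to (1).

(3) Enumerate the pairs $(D_n,c_n)$ where $D_n$ is in the class and $c_n$ is a constant of $D_n$ with an instance of type $\alpha\to\mathsf{bool}$. Add a fixed pair if needed to make the enumeration total. Let $\varphi^n$ be the formula that Lemma 5 computes for $c_n$ at $\bar n\to\mathsf{bool}$.

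Define $f(I,\bar n\to\mathsf{bool})$ to be $\lambda y.\bot$ if $\varphi^n(\lambda y.\top)$ holds over $I$, and $\lambda y.\top$ otherwise. At other instances of $\alpha\to\mathsf{bool}$, let $f$ be $\lambda y.\bot$. This operation has a description, so a definitional extension defines it.

If $D_n$ defined $f$ by $c_n$, then $f(I,\bar n\to\mathsf{bool})$ would be the only solution of $\varphi^n$. Then $\varphi^n(\lambda y.\top)$ would hold exactly when $f(I,\bar n\to\mathsf{bool})=\lambda y.\top$, which contradicts the definition of $f$. ∎

Part (3) applies to the theories accepted by any algorithm that accepts only valid definitional extensions. Every such checker thus excludes some definable operation, however that operation is presented.

## 6 Related Work

Wenzel [21] introduced overloaded definitions as a foundation for type classes. Consistency in the presence of type definitions was established by Kunčar and Popescu [15], and was corrected and mechanised by Åman Pohjola and Gengelbach [1]. The conservativity results in [9, 10, 14] derive properties of an extension from its being definitional. Theorems 3 and 4 go in the opposite direction. Lemma 5 is a variant of the unfolding into host types in [14]. It uses retractions, covers constant specification and keeps track of levels.

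Obua [18] showed that termination of overloading is not semi-decidable, and computation by instance selection is familiar from Haskell [11]. Theorem 1 adds an evaluator for terms of arbitrary type and meets the termination condition at all types. That a total function can be computed by a machine that halts from every configuration goes back to Davis [7]. Corollary 2 is an analogue of the results of Kleene and of Craig and Vaught [6] on finite axiomatisability with additional predicates.

Kunčar [13] introduced composability to make termination decidable, and Gengelbach and Åman Pohjola [8] verified a checker based on it. The case distinction in Lemma 7 is the one that underlies that analysis. Those works characterise when composable definitions terminate, whereas Theorem 8 characterises what they define. A single class that exposes the structure of a type is a known device in generic programming [16].

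The step from finitely many axioms to an explicit term in Theorem 3 is the usual higher-order proof of Beth's theorem. Theorem 4 is modelled on the Suslin–Kleene theorem. Chang and Moschovakis [5] extend that theorem to $V_\kappa$ for $\kappa$ of cofinality $\omega$, which resembles the situation of countably many ground types. Comparing well-founded trees by a game is a classical technique of that theory (see [17]). Our use of it is to express the comparison as one polymorphic equation over an arbitrary HOL context. Blanchette, Meier, Popescu and Traytel [4] derive polymorphic recursion for nonuniform datatypes in Isabelle/HOL.

## 7 Conclusion

For axioms that introduce no types, overloading is complete for constants whose ground instances are provably determined. For constants that a conservative axiomatisation determines only in the lazy ground semantics, it becomes complete after adding one well-founded recursion equation. On pure types there are three strictly increasing degrees of defining power:

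| Mechanism | Operations defined |
|---|---|
| Composable overloading, equivalently the class $U$ | those with a bounded description |
| Terminating overloading | those with a description |
| Terminating overloading and one well-founded equation | those determined by an axiomatisation |

Theorem 8 concerns values at pure types only. A defined type can be much smaller than its arguments, and then the frames used here no longer fit on it. We leave open whether type classes match composable overloading at such types, and which determined constants arise when the axioms may also introduce types.
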